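# Learning Graph Weighted Models on Bounded Treewidth as a Tree Embedding Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph weighted models (GWMs) extend weighted automata to labeled graphs. On strings and trees, they can be learned in polynomial time by linear algebra on a Hankel matrix. We study how far this extends on polarized graphs of bounded degree with at most $n$ vertices, given equivalence queries and exact value queries on graphs of at most that size. On any class of bounded treewidth, we learn every rational GWM in time polynomial in $n$ and in the size of the target. No rank condition is needed, and the output is a single GWM for all graphs of the class with at most $n$ vertices. On any class of unbounded treewidth, with the alphabet part of the input, no polynomial-time learner exists if local pseudorandom generators of polynomial stretch exist. Unconditionally, bounded treewidth also characterizes the classes on which low Hankel rank guarantees a GWM of polynomial size. The main tool is a decomposition tree that can be drawn inside the graph with congestion independent of $n$.

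## 1 Introduction

We study the problem of learning a Graph Weighted Model (GWM) [2] from its values. A GWM attaches a tensor to each symbol of a ranked alphabet, and evaluates a labeled graph by contracting these tensors along the edges. The same tensors serve for all graphs, so that a model learned on some graphs makes predictions on others.

On strings and trees the theory rests on two facts. A function whose Hankel matrix has low rank is computed by a small automaton, and this automaton can be learned in polynomial time from value and equivalence queries [4, 15, 18].

Much less is known for graphs with cycles. Bailly and Rabusseau [3] reduce the estimation of a GWM with $d$ states to a tensor factorization. They require at least $d^r$ symbols of arity $r$, and leave the computation of the factors open. The extension of spectral learning to GWMs is posed as an open problem in [1]. Circular strings are treated in [20], and rigid partition functions in [17]. For a given graph of small width, one can learn a model that lives on a decomposition tree [7, 19]. This gives neither tensors on the original graph nor parameters shared between graphs.

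We prove two main results. Both concern a class $\mathcal S$ of graphs of bounded degree, and its polarized labelings with at most $n$ vertices.

- If $\mathcal S$ has bounded treewidth, every rational GWM can be learned exactly on these graphs in polynomial time, with GWMs as hypotheses. More generally, every function of low Hankel rank is computed on them by a GWM whose size is polynomial in $n$ and in the rank (Theorem 3).
- If $\mathcal S$ has unbounded treewidth and the alphabet may grow, the second statement fails. So does the first if local pseudorandom generators of polynomial stretch exist, value queries being limited to $n$ vertices (Theorem 4). On pictures, the lower bound for learning holds without this assumption (Proposition 1).

Learning a tree automaton on decompositions is standard. The difficulty is to turn it back into a GWM, which can only pass information along the edges of the graph. The decomposition tree must therefore be drawn inside the graph, and the number of states is exponential in the congestion of the drawing. Räcke's trees [21] have polylogarithmic congestion, which is too much for a polynomial bound. We obtain congestion polynomial in the degree and the treewidth (Theorem 1).

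That proof adapts the two-level scheme of Bojańczyk and Pilipczuk [6], in particular their idea of splitting a load between two paths. The scheme was also applied to cycle bases in [11]. Our converse uses grid minors in the manner of Grohe's dichotomy for homomorphism problems [14].

Section 2 contains the tree embedding and the conversion of tree automata into GWMs. Section 3 contains the learning algorithm and the lower bounds.

**Notations.** We write $[m]=\{1,\dots,m\}$. Matrices are bold and tensors calligraphic. For a set $X$ of vertices of $G$, $G[X]$ is the induced subgraph and $\delta(X)$ is the set of edges with exactly one end in $X$. The integers $r,w\ge1$ bound the degree and the treewidth, and we set
$$b=2r(w+1),\qquad k=36b,\qquad K=65b^4 .$$
The letter $\gamma$ denotes a constant that depends only on $r$ and $w$ and may change from line to line.

## 2 Graph Weighted Models

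Let $O$ be a finite ranked alphabet with arities in $[r]$, in which every port of every symbol has a sign. A *graph* on $O$ consists of labeled vertices and of edges that pair up their ports. All graphs are *polarized*, which means that every edge joins a positive port to a negative one. Loops and parallel edges are allowed, and graphs are connected unless stated otherwise.

For a class $\mathcal S$ of connected multigraphs of maximum degree at most $r$, let $\mathcal S_n(O)$ be the set of graphs on $O$ with at most $n$ vertices whose underlying multigraph is in $\mathcal S$.

### 2.1 Definitions

**Definition 1.** A *GWM* with $d$ states assigns to each symbol $o$ of arity $n_o$ a tensor $\mathcal A_o\in(\mathbb R^d)^{\otimes n_o}$. Its value on $G=(V,E,\ell)$ is
$$f(G)=\sum_{\kappa:E\to[d]}\ \prod_{v\in V}(\mathcal A_{\ell(v)})_{\kappa(v)},$$
where $\kappa(v)$ lists the states of the edges at the ports of $v$.

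**Definition 2.** A *fragment* is a graph, possibly empty or disconnected, in which an ordered list of ports is left free. Its *type* is the word formed by their signs. Fragments $F,F'$ of opposite types can be glued into a graph $F\cdot F'$. For a function $f$ on all graphs, connected or not, the *Hankel matrix* $\mathbf H_\tau$ has entries $f(F\cdot F')$, with $F$ of type $\tau$.

If $f$ is computed by a GWM with $d$ states, summing last over the glued edges gives $\operatorname{rank}\mathbf H_\tau\le d^{|\tau|}$. In a converse, the number of states must depend on the size of the graphs. The following example is a quantitative form of an observation in [2].

**Example 1.** Take one symbol with one positive and one negative port. A GWM is a matrix $\mathbf M$, and its value on the cycle of length $\ell$ is $\operatorname{tr}\mathbf M^\ell$. The indicator of the one-vertex cycle has Hankel ranks at most 2. Computing it up to length $N$ requires
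$$\operatorname{tr}\mathbf M=1,\qquad \operatorname{tr}\mathbf M^\ell=0\quad(2\le \ell\le N).\tag{1}$$
By Newton's identities, (1) says that the $j$th elementary symmetric function of the eigenvalues is $1/j!$ for all $j\le N$. Hence $N$ states are necessary. They also suffice: take the companion matrix of $\sum_{j=0}^N(-1)^jx^{N-j}/j!$.

### 2.2 Carvings, Congestion and Treewidth

In this subsection graphs are unlabeled multigraphs, and loops are ignored.

**Definition 3.** A *carving* of a vertex set is a rooted binary tree with these vertices as leaves. The set of leaves below a node is a *cluster*, and the *width* is the maximum of $|\delta(X)|$ over the clusters $X$. An *embedding* places every node at a vertex, each leaf at itself, and maps each tree edge to a walk between the positions of its ends. Its *congestion* is the largest number of times the walks traverse one edge.

While building an embedded carving, we give it a *tail*. This is a possibly empty walk that starts at the position of the root and counts towards the congestion.

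Carvings of disjoint sets whose tails end in a connected subgraph $H$ can be *merged along* $H$, as follows. Root a spanning tree of $H$ at any vertex $z$ and process it from the leaves upwards. At each vertex, join the carvings whose tails end there by new nodes, and extend the tail of the result to the parent. This gives one carving whose tail ends at $z$, and uses each edge of $H$ at most once more.

**Lemma 1.** *Let $Q$ be a connected graph whose vertices can be ordered so that at most $c\ge1$ edges leave each prefix. Then $Q$ has an embedded carving of width at most $7c$ and congestion at most $4c$.*

*Proof.* Put the $i$th vertex in layer $i$, and subdivide the edges so that every edge joins consecutive layers. Each layer has at most $c+1$ vertices, and at most $c$ edges join two consecutive layers. It suffices to treat this layered graph. Indeed, we can then contract each subdivided edge onto one of its sub-edges, delete the extra leaves and suppress nodes with one child. This increases neither width nor congestion.

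For an interval $I$ of layers, a *piece* of $I$ is a component of the subgraph induced on $I$. It is *long* if it meets the first and the last layer of $I$. Let $\rho(I)\le c+1$ be the number of long pieces. If $J\subseteq I$, every long piece of $I$ contains a long piece of $J$, so $\rho(J)\ge\rho(I)$. In case of equality, inclusion is a bijection between the long pieces of $J$ and those of $I$.

We show by downward induction on $\rho(I)$ that every piece $P$ of $I$ has a carving embedded in $P$, with congestion at most $2(c+2-\rho(I))$ and width at most $7c$. Width is measured in the whole layered graph. The full interval has $\rho=1$, so this gives the lemma.

Remove from $I$ its shortest prefix $B$ with $\rho(B)=\rho(I)$, and repeat on the rest as long as possible. This gives *blocks* $B_1,\dots,B_m$. Append the remainder, which is empty or has larger $\rho$, to $B_m$. Every block satisfies $\rho(B_j)=\rho(I)$.

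By minimality, each block splits into at most two *segments* (three for $B_m$), each of which is a single layer or has $\rho>\rho(I)$. Call the pieces of segments *atoms*. An atom is a single vertex or has a carving by induction.

If $P$ is not long, it contains no long piece of a block, and so lies within two consecutive blocks. In this case, and also when $m=1$, merge the atoms of $P$ along $P$. The new clusters are unions of atoms from at most five consecutive segments. An edge leaving such a cluster crosses one of six segment boundaries, so there are at most $6c$ of them.

Now let $P$ be long and $m\ge2$. Let $P_j$ be the unique long piece of $B_j$ in $P$, and $N_j$ the unique long piece of $B_j\cup B_{j+1}$ in $P$. Then $N_j$ contains $P_j$ and $P_{j+1}$.

We claim that the $N_j$ cover $P$. Let $u\in P$ lie in no $P_i$, and take a shortest path in $P$ from $u$ to $\bigcup_iP_i$, ending in $P_j$. Its penultimate vertex is not in $B_j$, since it would then belong to $P_j$. By symmetry, suppose it lies in the first layer of $B_{j+1}$. Before its last vertex the path avoids all the $P_i$, so it crosses no block from end to end. It therefore stays in $B_j\cup B_{j+1}$, and $u\in N_j$.

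For $j=1,\dots,m-1$, merge along $N_j$ the carving built so far and the unused atoms of $N_j$, ending the tail in $P_{j+1}$. Each edge lies in at most two of the $N_j$, so the congestion grows by at most 2.

A cluster created at step $j$ is a union of atoms in $B_1\cup\dots\cup B_{j+1}$. It contains all or none of the vertices of $P$ to the left of $B_j$. An edge leaving it thus crosses the left end of $I$ or one of the at most six segment boundaries of $B_j\cup B_{j+1}$. There are at most $7c$ such edges. □

A connected graph $G$ of maximum degree at most $r$ and treewidth at most $w$ has a carving of width at most $r(w+1)$ [5]. Replace each cluster by its components. A component of a cluster is a union of components of its two children, and we add these one at a time so that every partial union is connected. An edge leaving a partial union leaves one of the two children. We obtain a carving $T_0$ of width at most $b$ whose clusters are all connected.

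**Lemma 2.** *Let $U$ be a cluster of $T_0$ with at least two vertices, and let $s,t\in U$. There is a partition of $U$ into smaller clusters, with $\{s\}$ and $\{t\}$ among the parts, such that the graph $Q$ obtained from $G[U]$ by contracting the parts has the following properties.*

1. *There are two $s$–$t$ paths in $Q$, possibly equal, such that every part lying on both is a single vertex of $G$.*
2. *The vertices of $Q$ can be ordered so that at most $5b$ edges leave each prefix.*

*Proof.* Call a cluster contained in $U$ *blocking* if it meets every $s$–$t$ path of $G[U]$. The parts are the maximal non-blocking clusters and the blocking singletons. By Menger's theorem, $Q$ has two $s$–$t$ paths whose common vertices lie on every $s$–$t$ path. These vertices are blocking parts, which proves the first property.

The minimal blocking clusters are disjoint and connected, and each consists of one or two parts. Contract them, and number them $Z_1,\dots,Z_m$ along a simple $s$–$t$ path. For $j\ge i+2$, no edge and no component of $G[U]-\bigcup_hZ_h$ joins $Z_i$ to $Z_j$, since this would bypass $Z_{i+1}$. Let $D_i$ be the union of the components whose first adjacent minimal blocking cluster is $Z_i$. Then $D_i$ is a union of parts, and its neighbors lie in $Z_i\cup Z_{i+1}$, where $Z_{m+1}$ is to be omitted.

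Let $Y$ be a part in $D_i$. Its parent cluster $\hat Y$ is blocking but not minimal, so $Y$ is its only non-blocking child. Follow a path in $G[\hat Y]$ from $Y$ until it first meets some $Z_h$. Then $h\in\{i,i+1\}$, and $Z_h\subset\hat Y$ because clusters are nested or disjoint. The parents of the parts in $D_i$ therefore lie on two chains of $T_0$.

Order these parts by increasing $|\hat Y|$. Every prefix then equals $D_i\cap(X\cup X')$, where $X$ and $X'$ are the largest parents reached so far on the two chains (or empty). So at most $2b$ edges join a prefix to the rest of $D_i$.

Finally, order $Q$ as $Z_1,D_1,Z_2,D_2,\dots$. Consider a prefix that ends in $Z_i\cup D_i$. The edges leaving it are incident with a part of $Z_i$ (at most $2b$ edges), lie in $\delta(Z_{i+1})$ (at most $b$), or lie inside $D_i$ (at most $2b$). □

**Theorem 1.** *Every connected graph of maximum degree at most $r$ and treewidth at most $w$ has an embedded carving of width at most $k$ and congestion at most $K$.*

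*Proof.* A *terminal* of a cluster $U$ of $T_0$ is a vertex of $U$ incident with $\delta(U)$. A *request* is a pair of terminals. Put $L=44b^4$.

We prove the following by induction on $|U|$. Given at most $L$ requests and a terminal $z$, one can embed in $G[U]$ a carving of $U$ with tail ending at $z$, together with a walk for each request. The width is at most $k$ and the total congestion is at most $K$. For $U=V$ there are no requests and the tail is omitted, which gives the theorem. For a single vertex the statement holds with any number of requests.

Suppose there are $\ell\le L$ requests. Since $U$ has at most $b$ terminals, some pair $(s,t)$ occurs at least $\ell/b^2$ times. If $\ell=0$, choose $s$ and $t$ arbitrarily. Apply Lemma 2. In $Q$, divide the copies of $(s,t)$ as evenly as possible between the two paths, and route the other requests along arbitrary simple paths. A part with more than one vertex is then visited by at most $\ell-\lfloor \ell/(2b^2)\rfloor\le L-22b^2$ of these paths. Each visit defines one request in that part.

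Lemma 1 gives a carving of $Q$ of width at most $35b$ and congestion at most $20b$. Add a simple path to the part containing $z$ as its tail. In each part $Y$, choose a terminal $z_Y$ and put there all the nodes placed at $Y$.

Each visit of one of these walks to $Y$ again defines a request in $Y$. Tree edges that never leave $Y$ need no request. Every other visit, except possibly one by the tail, uses a traversal of an edge of $\delta(Y)$. This adds at most $b(20b+1)+1\le22b^2$ requests.

Every part with more than one vertex thus has at most $L$ requests. Apply the induction hypothesis to each part $Y$ with the terminal $z_Y$. Substitute the resulting carving for the leaf $Y$, and complete the walks of $Q$ by the walks found inside the parts.

An edge between two parts is used at most $L+20b+1\le K$ times, and is never used inside a part. A cluster that comes from $Q$ is left by at most $35b+|\delta(U)|\le k$ edges. □

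### 2.3 Tree Automata, Drawings and Realization

We describe fragments by *terms*. A leaf letter is a symbol together with a set of loops on its ports. A binary letter specifies two types and a partial matching between opposite ports of the first and the second. It glues two fragments accordingly and lists the remaining ports in order. Only types of length at most $k$ are allowed. A carving of $G$ of width at most $k$, with ordered children, determines a unique term describing $G$.

A *weighted tree automaton* $h$ with $m$ states assigns a vector of $\mathbb R^m$ to each leaf letter and a bilinear map to each binary letter. It evaluates a term from the leaves upwards and applies a linear form at the root.

We use Courcelle's theorem [8, 9] in two forms. A property of graphs that is expressible in monadic second-order logic (MSO) is recognized by a finite deterministic automaton on terms. It can also be decided in polynomial time on graphs of bounded treewidth.

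**Theorem 2.** *For every graph $G=(V,E,\ell)$ of treewidth at most $w$ and every $v\in V$, there is a term $t(G,v)$ describing $G$ such that the following holds. For every $n$ and every weighted tree automaton $h$ with $m$ states, some GWM with at most $\gamma\, m^Kn^{O(kK)}$ states has value*
$$\frac1{|V|}\sum_{v\in V}h\big(t(G,v)\big)\tag{2}$$
*on all graphs $G$ of treewidth at most $w$ with at most $n$ vertices. For fixed $r,w$ and rational $h$, the terms and the GWM can be computed in time polynomial in $n$ and the size of $h$.*

*Proof.* We first choose the terms. A *drawing* on $G$ gives each edge a list of at most $K$ *strands*, each directed from the positive port to the negative one or the other way. It also marks some vertices, and gives each vertex $u$ a forest of ordered binary trees. The leaves of this forest are $u$ and the strands entering $u$. Its roots are attached bijectively to the strands leaving $u$, except that one root may be declared *final*.

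The data at $u$, including the strand lists at its ports, form its *tile*. There are at most $\gamma$ tiles, whatever the alphabet. A drawing is *good* if exactly one vertex is marked and the forests fit together into one tree, which is a carving of width at most $k$. By Theorem 1, every vertex is marked in some good drawing.

Given the marked vertex $v$, encode each simple path from $v$ by the word of its exit ports, and order the vertices by their lexicographically least such word. Together with a fixed order on tiles, this orders the drawings lexicographically. Call the least good drawing that marks $v$ *canonical*, and let $t(G,v)$ be its term.

Goodness is expressible in MSO, since each tile has boundedly many nodes. So is the vertex order, since two paths can be compared at their first divergence. Hence being canonical is an MSO property of the graph labeled by tiles. We can therefore compute $t(G,v)$ in polynomial time, testing one vertex and one tile at a time. Moreover, a deterministic automaton $h_0$ with $\gamma$ states reads a term with tiles at its leaves, and accepts exactly when these tiles form a canonical drawing of the graph described by the term.

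We now build the GWM. Let $N=rn$ and let $\mathbf M$ be a rational $N\times N$ matrix satisfying (1). The state of an edge consists of an *edge index* in $[N]$ and a list of at most $K$ directed strands. Each strand carries:

- a type, a state of $h$ and a state of $h_0$;
- a leaf count in $[n]$ and a height in $[KN]$;
- a *port index* in $[N]$ for each position of its type.

This gives the stated number of states.

An entry of the tensor of a symbol $o$ is a sum over the tiles that agree with the given edge states, over letters for the nodes of the tile, and over data of the above kind on these nodes. The letter at the vertex's own leaf has symbol $o$. Each summand is the product of the following factors.

- The transition weights of $h$, and indicators that types, leaf counts and states of $h_0$ are updated correctly.
- For each outgoing strand, the indicator that its height is one more than the largest height of a strand feeding it (or is 1 if there is none).
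- For each letter, indicators that matched ports have equal port indices and that the other port indices are passed on.
- For each port of the vertex, with port index $i$ and edge index $j$, the factor $\mathbf M_{ij}$ if the port is positive, and $[i=j]$ if it is negative.
- At a final root, the output weight of $h$ divided by the leaf count, and indicators that the type is empty and that $h_0$ accepts.

Tiles have bounded size, so these tensors can be computed in polynomial time.

The value on $G$ is a sum over drawings with letters on their nodes. The heights exclude directed cycles, and are uniquely determined when there are none. The remaining drawings are forests of terms without free ports. Their letters define a perfect matching $\pi$ between the positive and negative ports of $G$.

The union of $\pi$ and $E$ consists of alternating cycles. Summing over the indices along a cycle with $\ell$ edges of $G$ gives $\operatorname{tr}\mathbf M^\ell$. Since $\ell\le N$, the product of these traces is 1 if $\pi=E$, and 0 otherwise.

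If $\pi=E$, the two ends of every edge lie in the same tree. As $G$ is connected, there is only one tree. Its letters are determined by the drawing, and its term describes $G$ itself. The automaton $h_0$ thus retains exactly the $|V|$ canonical drawings, and summing over the states of $h$ gives (2). □

## 3 Learning Graph Weighted Models

The learner is given $O$ and $n$, and the target $f$ is computed by an unknown rational GWM with $d$ states. A *value query* returns $f(G)$ for any graph $G$ with at most $n$ vertices, whether or not it is in $\mathcal S_n(O)$. An *equivalence query* submits a GWM. It is accepted if this GWM agrees with $f$ on $\mathcal S_n(O)$, and otherwise returns a graph of $\mathcal S_n(O)$ on which they differ.

The learner succeeds when a query is accepted, and a randomized learner must do so with probability at least $2/3$. Polynomial time means polynomial in $n$, $|O|$, $d$ and the bit length of the entries of the target.

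**Theorem 3.** *Let $\mathcal S$ have maximum degree at most $r$ and treewidth at most $w$.*

1. *There is a deterministic polynomial-time learner for $\mathcal S$. It makes at most $\gamma nd^k$ equivalence queries, and its hypotheses have at most $\gamma(nd)^{O(b^5)}$ states.*
2. *Let $f$ be any real function with $\operatorname{rank}\mathbf H_\tau\le R$ for all $|\tau|\le k$, where $R\ge1$. Then a GWM with at most $\gamma(nR)^{O(b^5)}$ states agrees with $f$ on $\mathcal S_n(O)$.*

*Proof.* In the first case put $R=d^k$. For a term $t$, let $s(t)=f(G)$ if $t$ describes a connected graph $G$ with at most $n$ vertices, and let $s(t)=0$ otherwise. A *context* $c$ is a term with one hole $\square$.

The matrix $(s(c[t]))_{t,c}$ has rank at most $\gamma nR$. To see this, group the terms with nonzero rows by type, number of vertices and partition of the free ports into components. There are at most $\gamma n$ groups. Within a group, whether $c[t]$ describes an admissible graph depends only on $c$. The nonzero columns of the group are thus restrictions of columns of one $\mathbf H_\tau$.

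We apply the usual learning procedure for tree automata [15, 18] to $s$. It maintains terms $t_1,\dots,t_m$ and contexts $c_1=\square,c_2,\dots,c_m$ such that $\mathbf H=(s(c_j[t_i]))_{ij}$ is invertible. To start, submit the zero GWM, and take $t_1=t(G,v)$ for the counterexample $G$ and any vertex $v$. Define
$$\phi(t)=\big(s(c_1[t]),\dots,s(c_m[t])\big)\,\mathbf H^{-1}.$$
Let $h$ assign $\phi(a)$ to a leaf letter $a$, and let a binary letter $\mu$ map the $i$th and $j$th basis vectors to $\phi(\mu(t_i,t_j))$. Its output form is the first column of $\mathbf H$. Submit the GWM that Theorem 2 builds from $h$.

Suppose a counterexample $G$ is returned. By (2), some $t=t(G,v)$ satisfies $h(t)\ne f(G)=s(t)$. The vector computed by $h$ on $t$ therefore differs from $\phi(t)$. Take a minimal subterm on which the computed vector differs from $\phi$. It is not a leaf, so write it as $\mu(u_1,u_2)$.

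Among the pairs $(u_1,\,c_j[\mu(\square,u_2)])$ and $(u_2,\,c_j[\mu(t_i,\square)])$, some pair $(u,c)$ satisfies
$$s(c[u])\ne\sum_i\phi(u)_i\,s(c[t_i]).\tag{3}$$
Otherwise, expanding first $u_1$ and then $u_2$ would show that $h$ computes $\phi$ on $\mu(u_1,u_2)$. Add $u$ and $c$ to the lists. The difference between the two sides of (3) is the Schur complement of $\mathbf H$ in the enlarged matrix, which is therefore invertible.

The procedure stops after at most $\gamma nR$ rounds. Stored terms and contexts index nonzero rows and columns, so they have at most $n$ leaves. Every round takes polynomially many value queries, and the weights of $h$ are ratios of minors of queried values. With Theorem 2 this proves the first statement. Running the same procedure over $\mathbb R$ proves the second. □

The learner does not need to know $d$, and it makes only $\gamma|O|\,n^{O(1)}d^{O(rw)}$ value queries. If $\mathcal S$ is MSO-definable, we may also set $s$ to zero outside $\mathcal S_n(O)$. This multiplies its rank by a constant depending on $\mathcal S$, and keeps all queries inside the class.

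Part of the converse uses the following standard assumption, which originates in Goldreich's candidate function [12] and is used for instance in [16]. By composition, any stretch $q^{1+\varepsilon}$ gives the quadratic stretch stated here.

**Assumption 1.** For some constant $\lambda$, there are maps $g_q:\{0,1\}^q\to\{0,1\}^{q^2}$ in which each output bit depends on at most $\lambda$ input bits, and whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits.

**Theorem 4.** *Let $\mathcal S$ have maximum degree at most $r$ and unbounded treewidth.*

1. *For every polynomial $p$, there are $O,n,d$ and a function $f$ with $\operatorname{rank}\mathbf H_\tau\le d^{|\tau|+1}$ for all $\tau$, such that no GWM with at most $p(n,d,|O|)$ states agrees with $f$ on $\mathcal S_n(O)$.*
2. *Under Assumption 1, there is no polynomial-time learner for $\mathcal S$, even a randomized one.*

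*Proof.* In both parts we fix $\Gamma\in\mathcal S$ with $n$ vertices and a set $S$ of its vertices, and let an integer $q$ grow. Orient the edges of $\Gamma$ and number its ports. Give each vertex of $S$ its own $q$ symbols, and every other vertex one symbol of its own, so that $|O|\le nq$. Write $\Gamma[x]$ for the labeling given by $x\in[q]^S$.

For the first part, take $S$ *well-linked*: any two subsets of $S$ of the same size are joined by that many disjoint paths. Graphs of unbounded treewidth contain arbitrarily large such sets [22]. For every vertex set $X$ we then have
$$\min(|S\cap X|,|S\setminus X|)\le|\delta(X)|.$$
Let $f(\Gamma[x])=\mathcal T_x$ for a tensor $\mathcal T\in(\mathbb R^q)^{\otimes S}$, and let $f$ vanish on all other graphs.

A nonzero row of $\mathbf H_\tau$ determines a set $X$ with $|\delta(X)|=|\tau|$ and an order on $\delta(X)$. The number of such choices is bounded in terms of $\Gamma$. Each choice contributes a matricization of $\mathcal T$, of rank at most $q^{|\tau|}$. For large $q$, the rank condition thus holds with $d=q$.

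A GWM with $D$ states has at most $nqD^r$ parameters, and its values are polynomials in them. Realizing every $\mathcal T$ therefore requires $nqD^r\ge q^{|S|}$. This fails for $D=p(n,q,|O|)$ once $|S|$, and then $q$, are large enough.

For the second part, split the output of $g_q$ into blocks $g^1,\dots,g^q$ of $q$ bits. For a constant $a$ and a seed $\sigma$, let $F_\sigma(x_1,\dots,x_a)$ be the first bit of $g^{x_a}\circ\dots\circ g^{x_1}(\sigma)$. By the hybrid argument of [13], the table of all $q^a$ values of $F_\sigma$ is pseudorandom.

For large $q$, the function $F_\sigma$ is computed by a circuit whose wires carry elements of $[q]$, whose gates are arbitrary functions of at most two wires, and whose wiring depends only on $a$ and $\lambda$. Indeed, to find bit $i$ after $j$ steps, compute from $(i,x_j)$ the $\lambda$ positions it reads and the predicate it applies. Find these bits recursively, and substitute them into the predicate one at a time. At step 0, use the gate $i\mapsto\sigma_i$.

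Insert copy gates so that the circuit has maximum degree 3, and draw it in the plane. Replace each crossing by two vertices of degree 3, joined by an edge that carries both values. The result is a planar graph of maximum degree 3. By the excluded grid theorem [23], some $\Gamma\in\mathcal S$ contains a subdivision of it. Let $S$ be the set of its $a$ input vertices.

Define a GWM whose states are pairs consisting of the name of an edge of $\Gamma$ and a value carried by that edge. Unused edges carry a single value. The tensor of a symbol is the indicator that its ports bear the correct edge names and that the values obey the local rule. An input vertex emits its label, and the output vertex requires the bit 1.

This GWM has at most $rnq^2$ states, and its value on $\Gamma[x]$ is $F_\sigma(x)$. As in [2], the edge names force any graph with nonzero value to be a covering of $\Gamma$. So the GWM vanishes on all other graphs with at most $n$ vertices.

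For large $q$, a polynomial-time learner would run on these targets for at most $q^c$ steps, where the integer $c$ does not depend on $\Gamma$. Take $a=c+1$. Given a table of $q^a$ bits, simulate the learner for $q^c$ steps, using the table for the values on the graphs $\Gamma[x]$ and zero elsewhere. Since $n$ is constant, equivalence queries can be answered by exhaustive evaluation in time polynomial in $q$.

If the table is $F_\sigma$, a hypothesis is accepted with probability at least $2/3$. An accepted hypothesis has at most $q^c$ bits and determines the table. For a uniform table, acceptance therefore has probability at most $2^{q^c+1-q^a}$. This contradicts pseudorandomness. □

For pictures, the family studied in [1], a fixed alphabet suffices and no assumption is needed. The argument follows Angluin's method of approximate fingerprints [10].

**Proposition 1.** *Let $\mathcal S$ be the class of rectangular grids, $m\ge2$ and $n=2m^3$. Over a fixed alphabet, any learner whose hypotheses have fewer than $2^m$ states needs at least $2^{m-1}$ queries on some target with at most $4n$ states.*

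*Proof.* Take the grid with $m$ rows and $2m^2$ columns, oriented rightwards and downwards. A symbol records which of the four ports are present and, in the top row, one bit. The top row spells a pair $(x,y)$ of vectors in $\mathbb F_2^{m^2}$.

For $\mathbf P\in\mathbb F_2^{m\times m^2}$, let the vertical edges copy the bit of their column. Let row $i$ accumulate the $i$th coordinate of $\mathbf Px+\mathbf Py$ and check that it is zero. Name the edges as above, and let the tensor of a symbol be the sum of the tensors of the positions where it can occur. This GWM has at most $4n$ states. It computes $[\mathbf Px=\mathbf Py]$, and vanishes on the other graphs with at most $n$ vertices.

A hypothesis with fewer than $2^m$ states has rank less than $2^{m^2}$ across the middle cut, so it differs from $[x=y]$ at some pair. Return such a pair to each equivalence query, and answer value queries as if the target were $[x=y]$. For uniform $\mathbf P$, each of these answers is invalid with probability at most $2^{-m}$. With fewer than $2^{m-1}$ queries, the probability that all are valid, so that no hypothesis is accepted, exceeds $1/2$. □

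## 4 Conclusion

On polarized graphs of bounded degree with at most $n$ vertices, low Hankel rank yields a GWM of polynomial size exactly on the classes of bounded treewidth. On these classes GWMs can be learned properly in polynomial time, and under Assumption 1 there are no other such classes.

Several questions remain open. The learned model depends on $n$, and we do not recover one GWM that is correct for all sizes. The algorithm uses exact values, and we have not analyzed its stability under sampling noise. Finally, the lower bounds for learning rely on the size limit for value queries, which keeps proper coverings out of reach. We do not know whether queries on arbitrarily large coverings make every GWM learnable in polynomial time.
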